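\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,epigraph}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BvM}{\mathrm{BvM}(\alpha)}
\newcommand{\dn}{\mathfrak{d}_n}

\title{On the sharp smoothness threshold for the limit laws of\\ $\alpha$-divergence generalized posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

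\begin{document}
\maketitle

\begin{abstract}
Casado-Telletxea and Rivasplata proved that $\alpha$-divergence generalized posteriors on $\R^d$ have Student-$t$ or Pearson type-II limits when the empirical loss has a quadratic expansion with cubic remainder. We remove this hypothesis and determine how much smoothness is needed. If the population loss is regular and the individual loss has mean-square smoothness $\gamma\in(0,2]$, which allows kinks and jumps, then their limits and constants hold almost surely for every positive
\[
\alpha>\alpha_c:=1+2(1-\gamma)/d .
\]
For every $d$ and every $\gamma<2$ this range is optimal, endpoint included. Their range is the case $\gamma=2$. For convex losses the threshold is $1-1/d$, and quantile regression attains it: for continuous designs the posterior has a Poisson-driven random limit at the threshold and ceases to exist below it. For linear classification with the $0$--$1$ loss the threshold is $1+1/d$, where the limit is driven by a Gaussian field. In that problem $\alpha=1+1/d$, and not the KL divergence, is the only choice for which the coverage of loss-based credible regions stays away from zero and one.
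\end{abstract}

\tableofcontents

\section{Introduction}

\begingroup
\setlength{\epigraphwidth}{0.8\textwidth}
\setlength{\epigraphrule}{0pt}
\epigraph{\itshape Je me d\'etourne avec effroi et horreur de cette plaie lamentable des fonctions continues qui n'ont point de d\'eriv\'ees.}{\textsc{Charles Hermite}, letter to Stieltjes, 1893}
\endgroup

Estimation with a non-differentiable loss is older than least squares: Boscovich and Laplace fitted lines by minimizing absolute deviations. Such losses are also a principal reason for generalizing Bayes' rule. A regression quantile or an optimal classifier is defined as the minimizer of a risk, and a Gibbs posterior gives a belief distribution for it without a model for the data \cite{JT08,BHW16}. Generalized variational inference goes further and lets the statistician choose the divergence that ties the posterior to the prior \cite{KJD22}.

Casado-Telletxea and Rivasplata \cite{CR26} showed that this choice changes the large-sample theory. With an $\alpha$-divergence in place of the Kullback--Leibler (KL) divergence, the posterior has width of order $n^{-1/(2+d(\alpha-1))}$. Its limiting shape is Student-$t$ if $1-2/d<\alpha<1$ and Pearson type-II if $\alpha>1$. Their theorems require a Taylor expansion of the \emph{empirical} loss at its minimizer, which excludes the check, hinge and $0$--$1$ losses.

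For the KL divergence, kinks in the loss are known to be harmless, so one might expect this requirement to be only technical. We show that the answer depends on $\alpha$. On a ball of radius $r$, the population loss bends by about $r^2$. For a loss of smoothness $\gamma$, the sampling noise departs from an affine function by about $n^{-1/2}r^\gamma$. These balance at
\begin{equation}\label{eq:rn}
r_n:=n^{-1/(4-2\gamma)}\qquad(\gamma<2).
\end{equation}
A posterior wider than $r_n$ sees a parabola, while a narrower one sees the noise. Comparing $r_n$ with the posterior width gives the threshold $\alpha_c$.

\subsection{Contributions and related work}

\begin{table}[t]
\centering
\begin{tabular}{lccl}
\hline
Loss & $\gamma$ & $\alpha_c$ & Behaviour at $\alpha=\alpha_c$\\
\hline
Lipschitz gradient & $2$ & $1-2/d$ & Student kernel is not integrable\\
Quantile regression & $3/2$ & $1-1/d$ & random limit, Poisson process\\
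$0$--$1$ classification & $1/2$ & $1+1/d$ & random limit, Gaussian field\\
\hline
\end{tabular}
\caption{The Student-$t$, Gaussian and Pearson type-II limits hold for $\alpha>\max\{0,\alpha_c\}$.}
\label{tab}
\end{table}

Explicit solutions of the variational problem appear in \cite{Alq21}, and exact existence criteria in \cite{WN26}. The closest work to ours is \cite{CR26}, whose hypotheses follow those of \cite{Mil21}. It contains the only limit theorems for these posteriors with $\alpha\ne1$ that we have found in the literature.

For $\alpha=1$, Bernstein--von Mises (BvM) theorems that allow non-smooth criteria are given in \cite{CH03,KV12,BM22}; see \cite{ZT26} for recent work on such Gibbs posteriors. The classical arguments expand the loss around the population minimizer with an error $o_P(1/n)$. For $\alpha<1$ this is too coarse, because the whole posterior lives on loss differences of smaller order than $1/n$.

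Cube-root asymptotics of minimizers are due to \cite{KP90}. In that setting, Jun, Pinkse and Wan \cite{JPW15} showed that estimators built from Gibbs posteriors pass from a Chernoff to a normal limit as the temperature sequence varies. For the exponential kernel and $\gamma=1/2$, the idea of comparing the posterior width with $r_n$ is thus theirs.

For quantile regression we use the description of solutions by exactly fitted observations \cite{KB78} together with a local limit theorem, as do \cite{Kni08,Por12}. Knight \cite{Kni08} found the limit law of the exactly fitted covariates, and announced a Poisson limit at scale $1/n$ for regression quantile spacings \cite{Kni}. We do not claim that local picture as new. We prove the version we need, along with the tail bounds that turn it into a statement about posteriors.

We establish the following results, summarized in Table \ref{tab}.
\begin{enumerate}
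\item \textbf{Limit laws for non-smooth losses.} The conclusions of Theorems 3.5 and 3.8 of \cite{CR26} hold for losses of smoothness $\gamma$ when $\alpha>\alpha_c$ (Theorem \ref{thm:main}), and for convex losses when $\alpha>1-1/d$ (Corollary \ref{cor:convex}). The underlying deterministic statement, Proposition \ref{prop:det}, contains both theorems of \cite{CR26}.
\item \textbf{Optimality of the threshold.} For each $d$ and $\gamma<2$, there is a loss for which no centring and no scaling gives the limit law at any $\alpha\le\alpha_c$ (Theorem \ref{thm:sharp}). For quantile regression with an intercept, the limit law holds if and only if $\alpha>1-1/d$ (Theorem \ref{thm:qr}).
\item \textbf{Critical limits and coverage.} We identify the random limit at $\alpha_c$ for a class of losses with $\gamma<1$ (Theorem \ref{thm:crit}) and for quantile regression (Theorem \ref{thm:qr}). In the first class, coverage switches from zero to one exactly at $\alpha_c$ (Corollary \ref{cor:cover}).
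\end{enumerate}

Section \ref{sec:prelim} fixes notation, Section \ref{sec:main} states the general results, and Section \ref{sec:ex} treats the two examples. Section \ref{sec:concl} lists what remains open. The proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generalized variational inference}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\PP$, and let $\ell(\theta,x)$ be a measurable real-valued loss with $\theta\in\R^d$. Write $\ell_n(\theta)=n^{-1}\sum_{i\le n}\ell(\theta,X_i)$ and $\ell_\PP(\theta)=\E\ell(\theta,X)$. Let $\theta_n$ and $\theta_0$ be their respective minimizers, and put $\Delta_n=\ell_n-\ell_n(\theta_n)\ge0$. Given $\alpha,\eta>0$ and a prior $\Pi$ with density $\pi$, the generalized posterior is
\begin{equation}\label{eq:gvi}
Q_n^\star\in\operatorname*{arg\,min}_{Q\ll\Pi}\left\{\int\ell_n\,dQ+\frac\eta n\int f_\alpha\Big(\frac{dQ}{d\Pi}\Big)d\Pi\right\},\qquad
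f_\alpha(t)=\frac{t^\alpha-\alpha t+\alpha-1}{\alpha(\alpha-1)}\ge0,
\end{equation}
with $f_1(t)=t\log t-t+1$. For $\alpha=1$ the solution is the Gibbs posterior, proportional to $e^{-n\Delta_n/\eta}\pi$. We use two standard facts, which are the two directions of the Lagrange condition for this strictly convex problem \cite[Theorem 1]{WN26}.
\begin{itemize}
\item[(F1)] If $\alpha\ne1$, $\delta>0$, and
\begin{equation}\label{eq:sol}
u=\big[\delta-(\alpha-1)n\Delta_n/\eta\big]_+^{1/(\alpha-1)}
\end{equation}
satisfies $\int u\,d\Pi=1$, then $u\,d\Pi$ is the unique solution. We then write $\delta=\delta_n$.
\item[(F2)] If $u\,d\Pi$ is a solution, then $n\ell_n+\eta f_\alpha'(u)$ is $\Pi$-a.e.\ constant on $\{u>0\}$.
\end{itemize}
Throughout, $B_r(\theta)$ is a closed ball, $B_r=B_r(0)$, and $c,C$ are positive constants that may change from line to line. The minimizers and suprema that appear are assumed measurable.

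\subsection{Asymptotic analysis}

Let $H_0$ be positive definite, and put $\psi(x)=\frac12x^\top H_0x$. Define
\[
k_\alpha(t)=[1-(\alpha-1)t]_+^{1/(\alpha-1)}\quad(\alpha\ne1),\qquad k_1(t)=e^{-t},\qquad t\ge0 .
\]
The function $k_\alpha\circ\psi$ is integrable exactly when $\alpha>1-2/d$. As in \cite{CR26}, \emph{we assume throughout that $\alpha>\max\{0,1-2/d\}$}. Set
\begin{equation}\label{eq:sn}
C_\alpha=\pi(\theta_0)\int k_\alpha(\psi(x))\,dx,\qquad b_\alpha=\frac1{2+d(\alpha-1)},\qquad s_n=\Big(\frac{\eta\,C_\alpha^{1-\alpha}}{n}\Big)^{b_\alpha}.
\end{equation}
Let $q_\alpha$ be the probability density proportional to $k_\alpha\circ\psi$. It is Student-$t$, Gaussian or Pearson type-II according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. We say that $\BvM$ holds if:
\begin{enumerate}
\item[(1)] for large $n$, problem \eqref{eq:gvi} has a unique solution, which for $\alpha\ne1$ has the form \eqref{eq:sol} with $\eta\delta_n/n\sim s_n^2$;
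\item[(2)] the density of $(\theta-\theta_n)/s_n$ under $Q_n^\star$ converges to $q_\alpha$ in $L^1(\R^d)$.
\end{enumerate}
For $\alpha\ne1$ this is equivalent to the full conclusion of Theorems 3.5 and 3.8 of \cite{CR26}, constants included.

In negative results we allow every centring and scaling. Let $\dn$ be the infimum, over $a\in\R^d$ and $\sigma>0$, of the $L^1$ distance between $q_\alpha$ and the density of $(\theta-a)/\sigma$ under $Q_n^\star$. Put $\dn=2$ if there is no solution. Clearly $\BvM$ implies $\dn\to0$.

\section{Main results}\label{sec:main}

The first two assumptions are implied by those of \cite{CR26}. For random losses, the second is required almost surely.

\begin{assumption}[Prior]\label{ass:prior}
At $\theta_0$, the density $\pi$ is positive and continuous.
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
For large $n$, $\ell_n$ has a global minimizer $\theta_n$, and for every $\varepsilon>0$,
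\[
\liminf_{n\to\infty}\ \inf_{\|\theta-\theta_0\|\ge\varepsilon}\big[\ell_n(\theta)-\ell_n(\theta_0)\big]>0 .
\]
\end{assumption}

In particular $\theta_n\to\theta_0$. We ask for derivatives of the population loss only.

\begin{assumption}[Regular population loss]\label{ass:risk}
Near $\theta_0$, $\ell_\PP$ is finite and twice continuously differentiable, and $H_0=\nabla^2\ell_\PP(\theta_0)$ is positive definite.
\end{assumption}

The roughness of the loss itself is measured by its local distance from affine functions,
\[
\Omega_r(\theta,x)=\inf_{A\text{ affine}}\ \sup_{\theta'\in B_r(\theta)}|\ell(\theta',x)-A(\theta')| .
\]

\begin{assumption}[Smoothness $\gamma$]\label{ass:gamma}
There are $\gamma\in(0,2]$, $r_0\in(0,1]$, $C<\infty$, and a function $L\ge0$ with $\E L(X)^m<\infty$ for all $m\ge1$, such that for $\theta\in B_{r_0}(\theta_0)$ and $0<r\le r_0$,
\[
\E\,\Omega_r(\theta,X)^2\le Cr^{2\gamma},\qquad \Omega_r(\theta,x)\le L(x)\,r^{2\gamma-2}.
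\]
\end{assumption}

The first inequality is the essential one. For $\gamma\le1$ the second holds for every bounded loss, so discontinuities are allowed. A loss whose gradient is $L(x)$-Lipschitz has $\gamma=2$. No entropy condition is imposed. We put
\[
\alpha_c=1+\frac{2(1-\gamma)}{d},\qquad\text{so that}\qquad \alpha>\alpha_c\iff b_\alpha(4-2\gamma)<1 .
\]

\subsection{The $\alpha>\alpha_c$ case}

We first isolate what the posterior needs from the empirical loss. Given $a_n\to0$, say that $\ell_n$ is \emph{quadratic down to scale $a_n$} if
\begin{equation}\label{eq:Q}
\lim_{\rho\downarrow0}\ \limsup_{n\to\infty}\ \sup_{a_n\le r\le\rho}\ \frac1{r^2}\inf_{A\text{ affine}}\ \sup_{\|h\|\le r}\big|\Delta_n(\theta_n+h)-\psi(h)-A(h)\big|=0 .
\end{equation}

\begin{proposition}[Deterministic criterion]\label{prop:det}
Suppose that Assumptions \ref{ass:prior} and \ref{ass:sep} hold and that $\ell_n$ is quadratic down to scale $s_n$. Then $\BvM$ holds.
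\end{proposition}

In \cite{CR26} it is assumed that $\Delta_n(\theta_n+h)=\frac12h^\top H_nh+O(\|h\|^3)$ uniformly in $n$, with $H_n\to H_0$. This gives \eqref{eq:Q} for every $a_n$, so both of their theorems are special cases. Our main theorem needs no expansion of $\ell_n$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:prior}--\ref{ass:gamma}, for every $\alpha>\alpha_c$, $\BvM$ holds almost surely.
\end{theorem}

Convexity supplies smoothness of every order below $3/2$, wherever the kinks are placed.

\begin{corollary}[Convex losses]\label{cor:convex}
Let Assumptions \ref{ass:prior} and \ref{ass:risk} hold. Suppose that $\ell(\cdot,x)$ is convex, and that its Lipschitz constant on a fixed neighbourhood of $\theta_0$ has finite moments of all orders. Then, for every $\alpha>1-1/d$, $\BvM$ holds almost surely.
\end{corollary}

For $d=1$ this covers all $\alpha>0$.

\begin{remark}
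The same proofs apply to a varying weight $\eta_n\asymp n^\zeta$ with $\zeta<1$. The condition in Theorem \ref{thm:main} becomes $(1-\zeta)b_\alpha(4-2\gamma)<1$. In particular, if $\gamma>1$ and $\eta_n$ is tuned so that $s_n\asymp n^{-1/2}$, the limit is $q_\alpha$ in the whole range $\alpha>\max\{0,1-2/d\}$.
\end{remark}

\subsection{The $\alpha\le\alpha_c$ case}

For $\gamma=2$, Theorem \ref{thm:main} covers every $\alpha>0$ for which $q_\alpha$ exists. For all other $\gamma$, a Weierstrass function shows that its range cannot be enlarged.

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $\gamma\in(0,2)$ and $X\sim\mathcal N(0,1)$. With $\theta^{(1)}$ the first coordinate of $\theta$, let
\[
\ell(\theta,x)=\tfrac12\|\theta\|^2+x\,w(\theta^{(1)}),\qquad w(t)=\sum_{j\ge0}4^{-j\gamma}\cos(4^jt).
\]
Then Assumptions \ref{ass:sep}--\ref{ass:gamma} hold with this $\gamma$. For every prior satisfying Assumption \ref{ass:prior} and every $\alpha\le\alpha_c$,
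\[
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \PP(\dn\le\varepsilon)=0 .
\]
\end{theorem}

\subsection{The phase transition at $\alpha=\alpha_c$}

When $\gamma<1$, the scale $r_n$ of \eqref{eq:rn} also governs the fluctuations of $\theta_n$, and we can describe the transition in general. Assume that, for some function $\Gamma\not\equiv0$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:vario}
\lim_{r\downarrow0}r^{-2\gamma}\,\E\big[\ell(\theta_0+rx,X)-\ell(\theta_0+ry,X)\big]^2=\Gamma(x-y).
\end{equation}
Let $G$ be the continuous centred Gaussian field with $G(0)=0$ and $\E[G(x)-G(y)]^2=\Gamma(x-y)$. Its existence is part of the next result. Put $W=\psi+G$.

\begin{theorem}\label{thm:crit}
Let Assumptions \ref{ass:prior}--\ref{ass:gamma} hold with $\gamma<1$, let $\ell$ be bounded, and assume \eqref{eq:vario}. If $\alpha=\alpha_c$, the density of $(\theta-\theta_0)/r_n$ under $Q_n^\star$ converges in distribution, as an element of $L^1(\R^d)$, to
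\[
q_W(x)=\pi(\theta_0)\Big[\frac{\alpha-1}{\eta}\big(T-W(x)\big)\Big]_+^{1/(\alpha-1)},
\]
where $T$ is the unique real number for which $\int q_W=1$. Almost surely, $q_W$ is not a location-scale transform of $q_\alpha$.
\end{theorem}

Fix $\beta\in(0,1)$. Let $\mathcal C_n$ be the smallest set of the form $\{\ell_n\le t\}$ with posterior mass at least $1-\beta$, and let $\mathcal C_n=\emptyset$ if \eqref{eq:gvi} has no solution.

\begin{corollary}[Frequentist coverage]\label{cor:cover}
Let the loss and the prior be as in Theorem \ref{thm:crit}. Then $\PP(\theta_0\in\mathcal C_n)$ tends to $0$ if $\alpha<\alpha_c$ and to $1$ if $\alpha>\alpha_c$. If $\alpha=\alpha_c$, then
\[
0<\liminf_n\PP(\theta_0\in\mathcal C_n)\le\limsup_n\PP(\theta_0\in\mathcal C_n)<1 .
\]
\end{corollary}

For the root-$n$ problems of \cite{CR26}, the KL divergence separates undercoverage from overcoverage. Here $\alpha_c>1$ takes that role, and the KL posterior undercovers.

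\section{Examples: quantile regression and classification}\label{sec:ex}

In both examples, $Z\in\R^d$ is a bounded covariate with law $\PP_Z$, the matrix $\Sigma=\E ZZ^\top$ is nonsingular, and the prior satisfies Assumption \ref{ass:prior}.

\subsection{Quantile regression}

Let $Y=Z^\top\theta_0+\xi$. The error $\xi$ is independent of $Z$ and has a bounded continuous density $g$, with $g(0)>0$ and $\PP(\xi<0)=\tau\in(0,1)$. With $\rho_\tau(e)=\tau e+(-e)_+$, take
\[
\ell(\theta,(Z,Y))=\rho_\tau(Y-Z^\top\theta)-\rho_\tau(Y).
\]
Then $\nabla^2\ell_\PP(\theta)=\E[ZZ^\top g(Z^\top(\theta-\theta_0))]$, so Assumption \ref{ass:risk} holds with $H_0=g(0)\Sigma$.

The critical limit is built from three independent objects:
\begin{itemize}
\item vectors $Z_1^*,\dots,Z_d^*$ with joint density $\det(z_1,\dots,z_d)^2/(d!\det\Sigma)$ relative to $\PP_Z^{\otimes d}$;
\item a uniform vector $U$ on $(0,1)^d$;
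\item a Poisson process $N$ on $\R^d\times\R$ with intensity $g(0)\,\PP_Z(dz)\,de$.
\end{itemize}
Let $\chi(a,e)=|a-e|\,\one\{e\text{ lies between }0\text{ and }a\}$, and define the random convex function
\begin{equation}\label{eq:Lambda}
\Lambda(x)=\sum_{j=1}^d\big[(x^\top Z_j^*)_+-U_j\,x^\top Z_j^*\big]+\sum_{(z,e)\in N}\chi(x^\top z,e).
\end{equation}

\begin{theorem}\label{thm:qr}
In this model the following hold.
\begin{enumerate}
\item[(1)] If $\alpha>1-1/d$, then $\BvM$ holds almost surely.
\item[(2)] If $\alpha\le1-1/d$ and $\|Z\|$ is bounded away from zero, as it is when there is an intercept, then $\liminf_n\dn>0$ almost surely.
\end{enumerate}
Suppose now that $Z$ has a bounded Lebesgue density on $\R^d$, with $d\ge2$.
\begin{enumerate}
\item[(3)] If $\alpha=1-1/d$, then $Q_n^\star$ exists with probability tending to one. The density of $n(\theta-\theta_n)$ converges in distribution in $L^1(\R^d)$ to
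\[
\pi(\theta_0)\,(\eta d)^d\,\big(T+\Lambda(x)\big)^{-d},
\]
where $T>0$ is the unique normalizing value.
\item[(4)] If $\alpha<1-1/d$, then with probability tending to one \eqref{eq:gvi} has no solution.
\end{enumerate}
\end{theorem}

Thus, for $1-2/d<\alpha\le1-1/d$, the Student limit of \cite{CR26} fails in a root-$n$ problem with a regular population loss, although the Gibbs posterior in the same problem is asymptotically Gaussian. For $d=2$ the critical penalty is the squared Hellinger distance.

\subsection{Classification with the $0$--$1$ loss}

Let $V$ be standard normal, with density $\varphi$, and independent of $Z$. Let $Y\in\{0,1\}$ satisfy $\PP(Y=1\mid V,Z)=(1+e^{-(V-Z^\top\theta_0)})^{-1}$. Let $\ell(\theta,(V,Z,Y))$ be the indicator that $Y\ne\one\{V>Z^\top\theta\}$. Then
\[
\ell_\PP(\theta)-\ell_\PP(\theta_0)=\E\int_{Z^\top\theta_0}^{Z^\top\theta}\tanh\Big(\frac{v-Z^\top\theta_0}2\Big)\varphi(v)\,dv .
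\]
This function is smooth and nondecreasing along rays from $\theta_0$, with $H_0=\frac12\E[ZZ^\top\varphi(Z^\top\theta_0)]$. The empirical loss takes finitely many values. It converges to $\ell_\PP$ uniformly almost surely, because half-spaces form a Vapnik--Chervonenkis class. Hence Assumptions \ref{ass:sep} and \ref{ass:risk} hold.

The absolute difference of the losses at $\theta$ and $\theta'$ is the indicator that $V$ lies between $Z^\top\theta$ and $Z^\top\theta'$. Therefore $\Omega_r\le\one\{|V-Z^\top\theta|\le r\|Z\|\}$, which gives Assumption \ref{ass:gamma} with $\gamma=1/2$. It also follows that \eqref{eq:vario} holds with $\Gamma(x)=\E[|Z^\top x|\varphi(Z^\top\theta_0)]$.

So the Pearson type-II limit holds for every $\alpha>1+1/d$, even though $\ell_n$ is piecewise constant, and Theorem \ref{thm:crit} and Corollary \ref{cor:cover} apply with $\alpha_c=1+1/d$. For $d=1$ the critical penalty is the $\chi^2$ divergence. Its limit, at scale $n^{-1/3}$, is proportional to $[T-H_0x^2/2-G(x)]_+$, where $G$ is a multiple of two-sided Brownian motion.

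\section{Conclusions and future work}\label{sec:concl}

The limit laws of \cite{CR26} do not require a differentiable loss, or even a continuous one. They hold whenever $\alpha>1+2(1-\gamma)/d$, and this range is optimal for each smoothness class. In both of our examples, the sampling noise survives at the threshold and gives the limiting posterior a random shape.

Optimality for a class does not mean that every loss in it fails below $\alpha_c$, and a criterion for individual losses remains open. For the $0$--$1$ loss below $\alpha_c$, we have determined the coverage but not the limiting shape. For $1\le\gamma<2$, we know the critical limit only for quantile regression with a continuous design. With an intercept, we expect it to depend on the fractional part of $n\tau$.

\newpage
\appendix
\section{Proofs for the main results}\label{app}

Write $\PP_n$ for the empirical measure and $E_n=\ell_n-\ell_\PP$. Two textbook results are used more than once.
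\begin{itemize}
\item \emph{Convexity lemma} \cite[Theorem 10.8]{Roc70}. Finite convex functions that converge to finite limits on a dense subset of an open convex set converge uniformly on its compact subsets.
\item \emph{Approximation theorem} \cite[Theorem 3.2]{Bil99}. Suppose $Y_{n,M}\Rightarrow Y_M$ for each $M$, $Y_M\Rightarrow Y$, and $\lim_M\limsup_n\PP(\operatorname{dist}(Y_{n,M},Y_n')>\varepsilon)=0$ for all $\varepsilon>0$. Then $Y_n'\Rightarrow Y$.
\end{itemize}

We begin with two lemmas. The first controls the noise on all balls at once, so that it can be applied at the random point $\theta_n$. The use of Bernstein's inequality on a grid is in the spirit of \cite{Bah66}.

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{ass:risk} and \ref{ass:gamma} hold. Let $a_n\asymp n^{-b}$, where $b>0$ and $b(4-2\gamma)<1$. There is $\rho_0>0$ such that, almost surely,
\[
\sup_{\theta\in B_{\rho_0}(\theta_0)}\ \sup_{a_n\le r\le\rho_0}\ \frac1{r^2}\inf_{A\text{ affine}}\ \sup_{B_r(\theta)}|E_n-A|\longrightarrow0 .
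\]
\end{lemma}

\begin{proof}
Put $e=1-b(4-2\gamma)>0$, so that $nr^{4-2\gamma}\ge cn^e$ for $r\ge a_n$. Fix $m>1/e$.

\emph{Step 1: finite families.} For $r\in[a_n,1]$, say that a function $\phi$ of the observation has \emph{size $r$} if $\PP\phi^2\le C_1r^{2\gamma}$ and $|\phi|\le C_1Lr^{2\gamma-2}$, with $C_1$ fixed. For deterministic families of polynomially many such pairs $(\phi,r)$, we claim that
\begin{equation}\label{eq:finite}
\max\ r^{-2}|\PP_n\phi-\PP\phi|\longrightarrow0\quad\text{almost surely.}
\end{equation}
Since $\E L^m<\infty$, the Borel--Cantelli lemma gives $\max_{i\le n}L(X_i)\le n^{1/m}$ eventually. Then $\PP_n\phi=\PP_n\tilde\phi$, where $\tilde\phi=\phi\one\{L\le n^{1/m}\}$. By the Cauchy--Schwarz and Markov inequalities,
\[
|\PP\phi-\PP\tilde\phi|\le Cr^\gamma n^{-1/2}\le Cr^2n^{-e/2}.
\]
For $\varepsilon\le1$, Bernstein's inequality gives
\[
\PP\big(|\PP_n\tilde\phi-\PP\tilde\phi|>\varepsilon r^2\big)\le2\exp\Big(-\frac{c\,n\varepsilon^2r^4}{r^{2\gamma}+n^{1/m}r^{2\gamma}}\Big)\le2\exp\big(-c\,\varepsilon^2n^{e-1/m}\big).
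\]
A union bound and the Borel--Cantelli lemma prove \eqref{eq:finite}.

\emph{Step 2: interpolation.} Fix a regular simplex with vertices $v_0,\dots,v_d$ that contains $B_1$ and lies in $B_d$. Let $I_{\theta,r}F$ be the affine function that agrees with $F$ at the points $\theta+rv_j$. This linear operator fixes affine functions, and on $B_r(\theta)$ it forms convex combinations of vertex values. Hence
\begin{equation}\label{eq:interp}
|\ell(\cdot,x)-I_{\theta,r}\ell(\cdot,x)|\le2\,\Omega_{dr}(\theta,x)\quad\text{on }B_r(\theta).
\end{equation}
Let $h_n=n^{-K}$, with $K$ so large that $h_n=o(a_n)$ and $h_n^\gamma=o(a_n^2)$. Let $\mathcal N_n$ be an $h_n$-net, of polynomial cardinality, of a small ball around $\theta_0$. Call the points $\theta'+h_nv_j$, with $\theta'\in\mathcal N_n$, the \emph{nodes}. We apply Step 1 twice.

First, $\Omega_{dh_n}(\theta',\cdot)\le\Omega_{da_n}(\theta',\cdot)$ has size $a_n$, and its mean is at most $Ch_n^\gamma=o(a_n^2)$. By \eqref{eq:finite} and \eqref{eq:interp}, uniformly in $\theta'\in\mathcal N_n$,
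\begin{equation}\label{eq:small}
\sup_{B_{h_n}(\theta')}|E_n-I_{\theta',h_n}E_n|\le2(\PP_n+\PP)\,\Omega_{dh_n}(\theta',\cdot)=o(a_n^2).
\end{equation}
Second, let $\theta\in\mathcal N_n$, let $r$ be a power of two between $a_n$ and a small constant, and put $F=E_n-I_{\theta,r}E_n$. By \eqref{eq:interp}, the value of $F$ at a node in $B_r(\theta)$ is $\PP_n\phi-\PP\phi$ for some $\phi$ of size $r$. These values are therefore $o(r^2)$, uniformly in $\theta$, $r$ and the node.

Since $F-E_n$ is affine, the left side of \eqref{eq:small} is unchanged when $E_n$ is replaced by $F$. Hence, at each point of $B_{r/2}(\theta)$ covered by the net, $F$ is within $o(a_n^2)$ of a convex combination of its values at nodes in $B_r(\theta)$. So $F=o(r^2)$ at all such points, uniformly. Finally, if $\rho_0$ is small, each ball of radius $r'$ in the statement is covered by the net and lies in some $B_{r/2}(\theta)$ with $r\le8r'$.
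\end{proof}

The second lemma says that the posterior can have the shape $q_\alpha$ only where the empirical loss looks like a parabola.

\begin{lemma}\label{lem:conv}
Let Assumptions \ref{ass:prior} and \ref{ass:sep} hold for deterministic losses $\ell_n$ that converge uniformly near $\theta_0$ to a continuous function. Suppose that $\dn\to0$ along a subsequence. Along it there are $m_n\to\theta_0$, $\sigma_n\to0$ and constants $l_n$ such that
\begin{equation}\label{eq:conv}
\frac{\ell_n(m_n+\sigma_nx)-l_n}{t_n}\longrightarrow\psi(x),\qquad t_n:=\frac\eta n\big(C_\alpha\sigma_n^d\big)^{1-\alpha},
\end{equation}
in Lebesgue measure on compact subsets of $\{q_\alpha>0\}$.
\end{lemma}

\begin{proof}
In \eqref{eq:gvi}, compare $Q_n^\star$ with $\Pi$ conditioned on $B_\varepsilon(\theta_0)$. This gives $\int\Delta_n\,dQ_n^\star\le\sup_{B_\varepsilon(\theta_0)}\Delta_n+O(1/n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\int\Delta_n\,dQ_n^\star\to0$. By Assumption \ref{ass:sep}, $Q_n^\star$ converges weakly to the point mass at $\theta_0$.

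Choose $m_n,\sigma_n$ so that the density of $(\theta-m_n)/\sigma_n$ tends to $q_\alpha$ in $L^1$. Then necessarily $m_n\to\theta_0$ and $\sigma_n\to0$. With $u_n=dQ_n^\star/d\Pi$, continuity of $\pi$ at $\theta_0$ gives
\[
C_\alpha\sigma_n^d\,u_n(m_n+\sigma_nx)\longrightarrow k_\alpha(\psi(x))\quad\text{locally in measure.}
\]
For $\alpha\ne1$, (F2) says that $\ell_n+\eta u_n^{\alpha-1}/(n(\alpha-1))$ is constant where $u_n>0$. Since $k_\alpha(\psi)^{\alpha-1}=1-(\alpha-1)\psi$ on $\{q_\alpha>0\}$, we obtain \eqref{eq:conv}. For $\alpha=1$, use instead that $\ell_n+(\eta/n)\log u_n$ is constant.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:det}}
\begin{proof}
We first remove the affine term from \eqref{eq:Q}. Suppose that $|\Delta_n(\theta_n+h)-\psi(h)-a-v^\top h|\le\varepsilon r^2$ on $B_r$, with $\varepsilon\le1$. Taking $h=0$ gives $|a|\le\varepsilon r^2$. Taking $h=-\sqrt\varepsilon\,r\,v/\|v\|$ and using $\Delta_n\ge0$ gives $\|v\|\le C\sqrt\varepsilon\,r$. Hence $|\Delta_n(\theta_n+h)-\psi(h)|\le C\sqrt\varepsilon\,r^2$ on $B_r$.

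Apply this with $r=\max\{s_n,\|h\|\}$. For each $\varepsilon>0$ we obtain $\rho>0$ such that, for large $n$,
\[
|W_n(x)-\psi(x)|\le\varepsilon(1+\|x\|^2)\quad\text{for }\|s_nx\|\le\rho,\qquad W_n(x):=s_n^{-2}\Delta_n(\theta_n+s_nx).
\]
So $W_n\to\psi$ locally uniformly. Moreover, for a small fixed $\rho$, on $\{\|s_nx\|\le\rho\}$ we have $W_n(x)\ge(c\|x\|^2-1)_+$ and $\pi(\theta_n+s_nx)\le C$. Outside this set, $W_n\ge c/s_n^2$ by Assumption \ref{ass:sep}.

Let $\lambda_n\to\lambda>0$. Splitting space into these two regions, as in \cite{Mil21,CR26}, we get
\begin{equation}\label{eq:L1}
\pi(\theta_n+s_nx)\,k_\alpha(W_n(x)/\lambda_n)\longrightarrow\pi(\theta_0)\,k_\alpha(\psi(x)/\lambda)\quad\text{in }L^1(\R^d).
\end{equation}
Indeed, dominated convergence applies on the inner region, and the outer region has mass at most $s_n^{-d}k_\alpha(c/s_n^2)\to0$. For $\alpha=1$, taking $\lambda_n=1$ finishes the proof.

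For $\alpha\ne1$, put $\delta=\lambda ns_n^2/\eta$ in \eqref{eq:sol}. By \eqref{eq:sn}, $(ns_n^2/\eta)^{1/(\alpha-1)}=(C_\alpha s_n^d)^{-1}$. So in the variable $x$ the measure $u\,d\Pi$ has density
\[
\lambda^{1/(\alpha-1)}\,C_\alpha^{-1}\,\pi(\theta_n+s_nx)\,k_\alpha(W_n(x)/\lambda).
\]
Its mass is continuous in $\lambda$, and by \eqref{eq:L1} it converges to $\lambda^{1/(\alpha-1)+d/2}$. The exponent is nonzero, so by the intermediate value theorem the mass equals one at some $\lambda_n\to1$. Now (F1) gives part (1) of $\BvM$, and \eqref{eq:L1} gives part (2).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Since $\alpha>\alpha_c$, Lemma \ref{lem:noise} applies with $a_n=s_n$. By Taylor's theorem, on $B_r$ the function $\ell_\PP(\theta_n+h)-\psi(h)$ is within $\frac12r^2\sup_{B_r(\theta_n)}\|\nabla^2\ell_\PP-H_0\|$ of an affine function. As $\theta_n\to\theta_0$, adding the two bounds gives \eqref{eq:Q} almost surely. Now apply Proposition \ref{prop:det}.
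\end{proof}

\subsection*{Proof of Corollary \ref{cor:convex}}
\begin{proof}
By the strong law and the convexity lemma, almost surely $\ell_n\to\ell_\PP$ uniformly near $\theta_0$. So $\ell_n-\ell_n(\theta_0)$ is eventually bounded below by a positive constant on each small sphere around $\theta_0$. By convexity the same bound holds outside the sphere. This gives Assumption \ref{ass:sep}.

Let $v$ be a subgradient of $\ell(\cdot,x)$ at $\theta$. The function $R(h)=\ell(\theta+h,x)-\ell(\theta,x)-v^\top h$ is convex and nonnegative. The ball $B_r$ lies in the convex hull of the points $\pm h_j$, where $h_j$ is $r\sqrt d$ times the $j$th basis vector. Therefore
\[
\Omega_r(\theta,x)\le\sum_{j=1}^d\big[R(h_j)+R(-h_j)\big]=\sum_{j=1}^d\big[\ell(\theta+h_j,x)+\ell(\theta-h_j,x)-2\ell(\theta,x)\big].
\]
Assumption \ref{ass:risk} now gives $\E\Omega_r\le Cr^2$. Also $\Omega_r\le Lr$, where $L$ is the Lipschitz constant. By H\"older's inequality, for $0<\varepsilon<1$,
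\[
\E\Omega_r^2\le(\E\Omega_r)^{1-\varepsilon}\big(\E(Lr)^{(1+\varepsilon)/\varepsilon}\big)^\varepsilon\le C_\varepsilon r^{3-\varepsilon}.
\]
So Assumption \ref{ass:gamma} holds for every $\gamma<3/2$. Since $\alpha_c\downarrow1-1/d$ as $\gamma\uparrow3/2$, Theorem \ref{thm:main} gives the result.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
In this proof $\pi$ denotes the number $3.14\ldots$ We have $\ell_\PP=\psi=\frac12\|\cdot\|^2$ and $\ell_n(\theta)=\psi(\theta)+\bar X_nw(\theta^{(1)})$, with $w$ bounded and continuous. So Assumptions \ref{ass:sep} and \ref{ass:risk} hold.

On an interval of radius $r\le1$, replace the terms of $w$ with $4^jr\le1$ by their tangent lines and discard the others. The error is at most
\[
\sum_{4^jr\le1}4^{j(2-\gamma)}r^2+\sum_{4^jr>1}4^{-j\gamma}\le Cr^\gamma .
\]
Hence $\Omega_r(\theta,x)\le C(1+|x|)r^\gamma$, and Assumption \ref{ass:gamma} follows.

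Next we show that $w$ is rough at every location and scale. Let $D_hF(t)=F(t+h)-2F(t)+F(t-h)$. The operator $D_h^2$ annihilates quadratic polynomials and multiplies $\cos(\omega t)$ by $16\sin^4(\omega h/2)$. For $h=\pi4^{-k}$, the terms of $w$ with $j>k$ are annihilated too, so
\[
|D_h^2w(t)|\ge16\cdot4^{-k\gamma}\Big(|\cos(4^kt)|-(\pi/2)^4\sum_{i\ge1}4^{i(\gamma-4)}\Big)\ge16\cdot4^{-k\gamma}\Big(|\cos(4^kt)|-\frac12\Big).
\]
Consequently $|D_h^2w|\ge ch^\gamma$ on at least a quarter of every interval of length at least $2h$.

Since $\sqrt n\bar X_n$ is standard normal, it suffices to show that, for each $K$, the distance $\dn$ is eventually bounded away from zero uniformly on $\{1/K\le\sqrt n|\bar X_n|\le K\}$. Suppose not. Then Lemma \ref{lem:conv} applies along a sequence of such values of $\bar X_n$.

Choose $a>0$ with $[-3a,3a]^d\subset\{q_\alpha>0\}$, and integers $k_n$ with $h_n:=\pi4^{-k_n}\in(a\sigma_n/4,a\sigma_n]$. Take differences of \eqref{eq:conv} in the first coordinate, with step $h_n/\sigma_n$. This preserves convergence in measure on $[-a,a]^d$. The fourth difference and the lower bound above give
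\begin{equation}\label{eq:flat}
|\bar X_n|\,\sigma_n^\gamma=o(t_n).
\end{equation}
The second difference gives $h_n^2+O(|\bar X_n|h_n^\gamma)=t_n\big(h_n^2/\sigma_n^2+o(1)\big)$. With \eqref{eq:flat} this yields $t_n\sim\sigma_n^2$, which by \eqref{eq:sn} means $\sigma_n\sim s_n$. Then \eqref{eq:flat} implies $n^{-1/2}s_n^{\gamma-2}\to0$, that is, $b_\alpha(4-2\gamma)<1$. This contradicts $\alpha\le\alpha_c$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:crit}}
\begin{proof}
\emph{Step 1: first differences.} Let $\omega_r(\theta,x)=\sup_{\|h\|\le r}|\ell(\theta+h,x)-\ell(\theta,x)|$. We bound it by the argument behind Marchaud's inequality. Choose $J$ with $r_0/2<2^Jr\le r_0$. Let $v_j$ be the slope of a best affine approximation to $\ell(\cdot,x)$ on $B_{2^jr}(\theta)$. Then $\|v_j-v_{j+1}\|\le2\Omega_{2^{j+1}r}/(2^jr)$, and $\|v_J\|\le C$ because $\ell$ is bounded. Hence
\[
\omega_r\le2\Omega_r+r\|v_0\|\le Cr+4\sum_{j=0}^J2^{-j}\Omega_{2^jr}.
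\]
Since $\gamma<1$, it follows that $\|\omega_r(\theta,X)\|_{L^2}\le Cr^\gamma$.

\emph{Step 2: the local process.} This step follows the scheme of \cite{KP90}. Let $\mathcal F_\rho=\{\ell(\theta,\cdot)-\ell(\theta_0,\cdot):\theta\in B_\rho(\theta_0)\}$, with $\rho$ small. Its envelope has $L^2$ norm at most $C\rho^\gamma$. Cover the ball by balls $B_r(\theta_i)$ and use the brackets $\ell(\theta_i,\cdot)-\ell(\theta_0,\cdot)\pm\omega_r(\theta_i,\cdot)$. This gives
\[
N_{[\,]}(\varepsilon\rho^\gamma,\mathcal F_\rho,L^2)\le C\varepsilon^{-d/\gamma},\qquad0<\varepsilon\le1 .
\]
For a class with envelope $F$, the expected supremum of $\sqrt n|\PP_n-\PP|$ is at most a constant times $\int_0^{\|F\|_2}(1+\log N_{[\,]}(\varepsilon))^{1/2}d\varepsilon$ \cite[Corollary 19.35]{vdV98}. Put $G_n(x)=r_n^{-2}[E_n(\theta_0+r_nx)-E_n(\theta_0)]$. Since $r_n^2=n^{-1/2}r_n^\gamma$, we get
\begin{equation}\label{eq:max}
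\E\sup_{B_M}|G_n|\le CM^\gamma\quad\text{whenever $r_nM$ is below a fixed constant.}
\end{equation}

The process $G_n$ is the empirical process of the functions $\phi_{n,x}=r_n^{-\gamma}[\ell(\theta_0+r_nx,\cdot)-\ell(\theta_0,\cdot)]$. For $x,y\in B_M$, these have the following properties.
\begin{itemize}
\item $\PP(\phi_{n,x}-\phi_{n,y})^2\le C\|x-y\|^{2\gamma}$, and the bracketing numbers are at most $C_M\varepsilon^{-d/\gamma}$.
\item The envelopes are bounded in $L^2$ and are $O(r_n^{-\gamma})=o(\sqrt n)$ in supremum norm, so they satisfy Lindeberg's condition.
\item The covariances converge, by \eqref{eq:vario} and because $\PP\phi_{n,x}=O(r_n^{2-\gamma})$.
\end{itemize}
By \cite[Theorem 19.28]{vdV98}, these properties imply that $G_n$ converges in distribution, uniformly on $B_M$, to a continuous Gaussian field, which is $G$. Hence, uniformly on balls,
\[
W_n(x):=r_n^{-2}\big[\ell_n(\theta_0+r_nx)-\ell_n(\theta_0)\big]\ \Rightarrow\ W(x).
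\]
Near $\theta_0$ we have $\ell_\PP(\theta_0+h)-\ell_\PP(\theta_0)\ge2c\|h\|^2$. Apply \eqref{eq:max} and Markov's inequality on the shells $2^jM\le\|x\|\le2^{j+1}M$, and use Assumption \ref{ass:sep} away from $\theta_0$. This gives
\begin{equation}\label{eq:peel}
\limsup_n\PP\Big(\inf_{\|x\|\ge M}W_n(x)<cM^2\Big)\le CM^{\gamma-2}.
\end{equation}
The bound \eqref{eq:max} passes to $G$. Summing over dyadic radii shows that $G(x)/\|x\|^2\to0$ almost surely as $\|x\|\to\infty$. In particular $W(x)\to\infty$, so $T$ is well defined.

\emph{Step 3: the posterior.} For $\alpha=\alpha_c$ we have $nr_n^2=r_n^{-d(\alpha-1)}$. By (F1), the density of $(\theta-\theta_0)/r_n$ is
\[
\pi(\theta_0+r_nx)\big[(\alpha-1)(T_n-W_n(x))/\eta\big]_+^{1/(\alpha-1)} .
\]
Here the normalizer $T_n$ exists and is unique, because the mass increases continuously from $0$ to $\infty$, strictly once it is positive.

Let $T_{n,M}$ normalize the same expression restricted to $B_M$. By strict monotonicity, $T_{n,M}$ and the restricted density depend continuously on $W_n$ and $\pi(\theta_0+r_n\,\cdot)$ in the supremum norm on $B_M$. So they converge in distribution, jointly with $W_n$, to their analogues for $W$.

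For $M\ge1$ we have $T_{n,M}\le T_{n,1}=O_P(1)$. The restricted and unrestricted densities coincide when $W_n\ge T_{n,1}$ outside $B_M$. By \eqref{eq:peel}, this has probability arbitrarily close to one for large $M$ and $n$. For $W$, they coincide for all large $M$. The approximation theorem gives convergence to $q_W$, jointly with $W_n\Rightarrow W$.

\emph{Step 4: the shape.} If $q_W$ were a location-scale transform of $q_\alpha$, then $G$ would equal a quadratic polynomial on an open set. By \eqref{eq:vario}, $\Gamma$ is even and homogeneous of degree $2\gamma$. Choose $e$ with $\Gamma(e)>0$. A third difference of $G$ with step $he$ is Gaussian, with variance $(15-6\cdot4^\gamma+9^\gamma)\Gamma(e)h^{2\gamma}$. This is positive for $\gamma<1$. So almost surely these differences are nonzero for all rational $h>0$ and all rational base points, which excludes such an open set.
\end{proof}

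\subsection*{Proof of Corollary \ref{cor:cover}}
\begin{proof}
We keep the notation of the previous proof, whose Steps 1 and 2 do not involve $\alpha$. They show that $\theta_n-\theta_0=O_P(r_n)$ and that $r_n^{-2}\Delta_n(\theta_0)\Rightarrow-\min W$. Put $\nu_n=Q_n^\star(\ell_n<\ell_n(\theta_0))$. Whenever the posterior exists,
\begin{equation}\label{eq:nu}
\nu_n<1-\beta\ \Longrightarrow\ \theta_0\in\mathcal C_n\ \Longrightarrow\ \nu_n\le1-\beta .
\end{equation}

\emph{The case $\alpha>\alpha_c$.} Here $\Delta_n(\theta_0)=O_P(r_n^2)=o_P(s_n^2)$. By Theorem \ref{thm:main} and the proof of Proposition \ref{prop:det}, $Q_n^\star(\Delta_n\le\varepsilon s_n^2)\to\int_{\psi\le\varepsilon}q_\alpha$. Letting $\varepsilon\to0$ shows that $\nu_n\to0$ in probability.

\emph{The case $\alpha<\alpha_c$.} We first check that $\min W<0$ almost surely. Take $e$ with $\Gamma(e)>0$. Since $\gamma<1$, the correlation of $G(te)$ and $G(t'e)$ tends to zero as $t'/t\to0$. Also $\psi(te)=o(t^\gamma)$ as $t\downarrow0$. So the probability that $W(t^je)\ge0$ for all $j=1,\dots,k$ tends to $2^{-k}$ as $t\downarrow0$. As $k$ is arbitrary, the claim follows.

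Now compare $Q_n^\star$ with $\Pi$ conditioned on $B=B_{\varepsilon r_n}(\theta_n)$. The divergence of this measure from $\Pi$ is $(\Pi(B)^{1-\alpha}-1)/(\alpha(\alpha-1))$, or $-\log\Pi(B)$ if $\alpha=1$. Since $\Pi(B)\ge c(\varepsilon r_n)^d$ and $\alpha_c>\max\{\alpha,1\}$, it is $o(r_n^{-d(\alpha_c-1)})=o(nr_n^2)$. Thus
\[
r_n^{-2}\int\Delta_n\,dQ_n^\star\le r_n^{-2}\sup_B\Delta_n+o(1).
\]
Let $\varepsilon\to0$. Asymptotic equicontinuity of $W_n$ and tightness of $(\theta_n-\theta_0)/r_n$ show that the left side is $o_P(1)$. By Markov's inequality, $1-\nu_n\le\int\Delta_n\,dQ_n^\star/\Delta_n(\theta_0)=o_P(1)$ on the event that $Q_n^\star$ exists.

\emph{The case $\alpha=\alpha_c$.} For $x\ne0$, $W(x)$ is Gaussian with nonzero mean. So $\{W=0\}$ is almost surely Lebesgue null, and $\nu_n\Rightarrow\nu:=\int_{W<0}q_W$. By \eqref{eq:nu}, it remains to show that $\{\nu<1-\beta\}$ and $\{\nu=1\}$ have positive probability.

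The field $G(x)/(1+\|x\|^2)$ is a centred Gaussian element of the separable Banach space $C_0(\R^d)$. Such an element charges every ball around zero \cite[Section 3.6]{Bog98}. If its norm is at most a small $\varepsilon$, then $W(x)\ge c\|x\|^2-\varepsilon$ and $T\le C$. Hence $\nu\le C\varepsilon^{d/2}<1-\beta$.

For the second event, write $G=G(e)\phi+G'$, where $\phi$ is deterministic and continuous, $\phi(e)=1$, and $G'$ is independent of $G(e)$. For fixed $G'$, the integral $\int(-W)_+^{1/(\alpha-1)}$ tends to infinity as $G(e)\to-\infty$. So $T\le0$ with positive probability, and then $\nu=1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:qr}}
\begin{proof}
Part (1) follows from Corollary \ref{cor:convex}, whose proof also gives Assumption \ref{ass:sep} and uniform convergence of $\ell_n$ near $\theta_0$. Write $e_i(\theta)=Y_i-Z_i^\top\theta$, and let $K_0$ bound $\|Z\|$.

\emph{Part (2).} Suppose that $\dn\to0$ along a subsequence. Since $\alpha<1$, $q_\alpha$ is positive everywhere. By Lemma \ref{lem:conv} and the convexity lemma, \eqref{eq:conv} holds locally uniformly along a further subsequence. So every minimizer of $\ell_n$ equals $m_n+o(\sigma_n)$.

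At an extreme point $\hat\theta$ of the set of minimizers, some residual $e_i(\hat\theta)$ vanishes, since otherwise $\ell_n$ would be affine near $\hat\theta$. Take $h=\varepsilon\sigma_nZ_i/\|Z_i\|$. All terms of $\ell_n$ have nonnegative second differences, so
\[
\frac{\varepsilon\sigma_n\|Z_i\|}n\le\ell_n(\hat\theta+h)+\ell_n(\hat\theta-h)-2\ell_n(\hat\theta)\le t_n\big(C\varepsilon^2+o(1)\big).
\]
As $\varepsilon$ is arbitrary, $\sigma_n/(nt_n)\to0$. But this ratio is a constant multiple of $\sigma_n^{1-d(1-\alpha)}$, where $\sigma_n\to0$ and the exponent is at most zero. This is a contradiction.

\medskip
For parts (3) and (4), put $\kappa=1/(1-\alpha)\in(d/2,d]$ and $\Lambda_n(x)=n^2\Delta_n(\theta_n+x/n)$.

\emph{Step 1: exactly fitted observations.} Let $n>d$. Since $(Z,Y)$ has a density, almost surely each set $I$ of $d$ observations is fitted exactly by a unique $\theta_I$, at which no other residual vanishes. Some $\theta_I$ minimizes the coercive piecewise linear function $\ell_n$. By the subgradient condition, $\theta_I$ is a minimizer if and only if the solution $u$ of
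\begin{equation}\label{eq:basis}
\sum_{j\in I}(u_j-\tau)Z_j=S:=\sum_{i\notin I}\big(\tau-\one\{e_i(\theta_I)<0\}\big)Z_i
\end{equation}
lies in $[0,1]^d$. Given the observations in $I$, the vector $S$ has a density, so $u$ almost surely avoids the boundary of the cube. For $e\ne0$ we have $\rho_\tau(e-a)-\rho_\tau(e)=\chi(a,e)-a(\tau-\one\{e<0\})$. Together with \eqref{eq:basis}, this gives, for an optimal $I$,
\begin{equation}\label{eq:Ln}
n^2\Delta_n(\theta_I+x/n)=\sum_{j\in I}\big[(x^\top Z_j)_+-u_j\,x^\top Z_j\big]+\sum_{i\notin I}\chi\big(x^\top Z_i,ne_i(\theta_I)\big).
\end{equation}
The right side is positive for $x\ne0$. So exactly one $I$ is optimal, $\theta_n=\theta_I$, and \eqref{eq:Ln} equals $\Lambda_n(x)$.

\emph{Step 2: an exact density.} Fix $c_0>0$ so small that $16c_0\|g\|_\infty\le1$, that $g\ge g(0)/2$ on $[-2c_0,2c_0]$, and that $\pi$ is bounded on $B_{2c_0/K_0}(\theta_0)$. For $R\le c_0n$, let $N_n^R$ consist of the points $(Z_i,ne_i(\theta_n))$ with $i\notin I$ and $|ne_i(\theta_n)|\le R$. Put $v_n=\sqrt n(\theta_n-\theta_0)$. Let $\mu_{n,v}^R$ be the law of the corresponding configuration for $n-d$ independent observations at the \emph{fixed} parameter $\theta=\theta_0+v/\sqrt n$.

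Sum over the choices of $I$, and change variables from $(Y_j)_{j\in I}$ to $v$ and from $S$ to $u$. We find that $(v_n,(Z_j)_{j\in I},u,N_n^R)$ has, on configurations $\omega$ with at most $n/2$ points, the density
\begin{equation}\label{eq:dens}
\binom nd n^{-d/2}\det(z_1,\dots,z_d)^2\prod_{j=1}^dg\Big(\frac{z_j^\top v}{\sqrt n}\Big)\ p_{n,v}\Big(\sum_j(u_j-\tau)z_j\ \Big|\ \omega\Big)
\end{equation}
relative to $dv\,\PP_Z^{\otimes d}(dz)\,du\,\mu_{n,v}^R(d\omega)$, with $u\in(0,1)^d$. Here $p_{n,v}(\cdot\mid\omega)$ is the conditional density of $S$ at the fixed parameter $\theta$.

If $\omega$ has $k$ points, then $S$ is a shift of norm at most $kK_0$ plus a sum of $n-d-k$ independent copies of a vector $\zeta$. This vector is $(\tau-\one\{e(\theta)<0\})Z$ conditioned on $|e(\theta)|>R/n$, an event of probability at least $1/2$. So $\zeta$ is bounded and has a bounded density, uniformly in $n,v,R$. Its characteristic function $\phi$ therefore satisfies
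\[
\int|\phi|^2\le C,\qquad|\phi(t)|\le\exp\big(-c\min\{\|t\|^2,1\}\big).
\]
The first bound follows from Plancherel's theorem. For the second, write $1-|\phi(t)|^2=\E[1-\cos(t^\top(\zeta-\zeta'))]$ with an independent copy $\zeta'$. With probability at least $1/2$, the argument of the cosine is at distance at least $c\min\{\|t\|,1\}$ from all multiples of its period.

Fourier inversion now has two consequences.
\begin{itemize}
\item[(a)] For large $n$ and $k\le n/2$, we have $p_{n,v}\le Cn^{-d/2}$. So \eqref{eq:dens} is bounded by a constant, uniformly in $R\le c_0n$.
\item[(b)] Fix $R,v,k$. Then $\sqrt n\,\E\zeta\to-H_0v$ and $\operatorname{Cov}\zeta\to\tau(1-\tau)\Sigma$. By the central limit theorem and the bounds on $\phi$, the characteristic function of $S/\sqrt n$ converges in $L^1$. So its density converges uniformly to that of $\mathcal N(-H_0v,\tau(1-\tau)\Sigma)$.
\end{itemize}

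\emph{Step 3: the local limit.} Fix $R$, and let $\varphi_\tau$ be the density of $\mathcal N(0,\tau(1-\tau)\Sigma)$. By (b), the expression \eqref{eq:dens} converges pointwise to
\[
\frac{g(0)^d}{d!}\det(z_1,\dots,z_d)^2\,\varphi_\tau(H_0v).
\]
For each $v$, the intensity of $\mu^R_{n,v}$ has density $(1-d/n)\,g(z^\top v/\sqrt n+e/n)\to g(0)$ relative to $\PP_Z(dz)\,de$. By the Poisson approximation to the binomial law, $\mu_{n,v}^R$ converges in total variation to the law of $N$ restricted to $|e|\le R$.

By (a) and bounded convergence, the joint law converges in total variation on every set where $\|v\|$ and $k$ are bounded. Since $\E\det(Z_1,\dots,Z_d)^2=d!\det\Sigma$, the limit has total mass $g(0)^d\det\Sigma/\det H_0=1$. Hence the joint law converges in total variation on the whole space. In particular $v_n=O_P(1)$. On $B_{R/K_0}$, the functions \eqref{eq:Ln} and \eqref{eq:Lambda} involve only points with $|e|\le R$. So on every ball the law of $\Lambda_n$ converges in total variation to that of $\Lambda$.

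\emph{Step 4: tails.} Let $A_n$ be the event that $\|v_n\|\le K$ and $N_n^{c_0n}$ has at most $n/2$ points. If $\|v_n\|\le K$ and $n$ is large, these points have $|\xi_i|\le2c_0$. Since $\PP(|\xi|\le2c_0)\le1/4$, we get $\liminf_n\PP(A_n)\to1$ as $K\to\infty$.

Let $1\le\|x\|\le c_0n/K_0$. At a fixed parameter $\theta=\theta_0+v/\sqrt n$ with $\|v\|\le K$, the terms $\chi(x^\top Z_i,ne_i(\theta))$ are independent and lie in $[0,K_0\|x\|]$. Since $\int\chi(a,e)\,de=a^2/2$, their sum has mean at least $c\|x\|^2$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-c\|x\|}$. Applying (a) with $R=c_0n$, we transfer this to the random point $\theta_n$:
\[
\E\big[\one_{A_n}(1+\Lambda_n(x))^{-\kappa}\big]\le C_K\|x\|^{-2\kappa}.
\]
Chernoff's bound gives the same estimate for $\Lambda$. The right side is integrable at infinity because $2\kappa>d$.

Put $J_n(x)=\pi(\theta_n+x/n)(1+\Lambda_n(x))^{-\kappa}$. For $\|x\|>c_0n/K_0$, Assumption \ref{ass:sep} gives $\Lambda_n\ge cn^2$, so this region contributes $O(n^{d-2\kappa})=o(1)$ to $\int J_n$. By Step 3 and the approximation theorem,
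\begin{equation}\label{eq:joint}
(\Lambda_n,J_n)\Rightarrow\big(\Lambda,\ \pi(\theta_0)(1+\Lambda)^{-\kappa}\big)\quad\text{in }C(\R^d)\times L^1(\R^d),
\end{equation}
where $C(\R^d)$ carries the topology of locally uniform convergence.

\emph{Step 5: part (3).} Put $T=\kappa\eta n\delta$ in \eqref{eq:sol}. In the variable $x=n(\theta-\theta_n)$, the measure $u\,d\Pi$ has density
\begin{equation}\label{eq:cand}
n^{\kappa-d}(\kappa\eta)^\kappa\,J_n(x)\Big(\frac{1+\Lambda_n(x)}{T+\Lambda_n(x)}\Big)^\kappa .
\end{equation}
Let $\kappa=d$. The last factor is at most $\max\{1,T^{-d}\}$. So \eqref{eq:cand} is a continuous $L^1$-valued function of $(\Lambda_n,J_n,T)$ for $T>0$, and its mass is strictly decreasing in $T$. For the limit in \eqref{eq:joint}, the mass tends to $0$ as $T\to\infty$. It tends to $\infty$ as $T\downarrow0$, because $\Lambda(x)=O(\|x\|)$ near zero. Hence the normalizing value of $T$ exists in a neighbourhood of the limit and depends continuously on $(\Lambda_n,J_n)$. Part (3) follows from (F1) and the continuous mapping theorem.

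\emph{Step 6: part (4).} Let $\kappa<d$. The first sum in \eqref{eq:Lambda} is at least a positive random multiple of $\|x\|$. By the total variation convergence in Step 3, both $\int_{B_1}\Lambda_n^{-\kappa}$ and $1/\min_{\|x\|=1}\Lambda_n$ are $O_P(1)$. By convexity, $\Lambda_n\ge\min_{\|x\|=1}\Lambda_n$ outside $B_1$. Together with \eqref{eq:joint}, this shows that \eqref{eq:cand} has mass $O_P(n^{\kappa-d})$ at $T=0$. So, with probability tending to one,
\[
u_0:=\big(n\Delta_n/(\kappa\eta)\big)^{-\kappa}\quad\text{satisfies}\quad m:=\int u_0\,d\Pi<1 .
\]
For probability densities $u$, $n$ times the objective in \eqref{eq:gvi} equals, up to an additive constant,
\[
\mathcal J(u)=\int\Big[n\Delta_nu-\frac{\kappa\eta}\alpha u^\alpha\Big]d\Pi .
\]
The integrand is minimized pointwise only at $u=u_0$, and $\mathcal J(u_0)$ is finite. Since $m<1$, every probability density has $\mathcal J(u)>\mathcal J(u_0)$. On the other hand, for a ball $B$ around $\theta_n$, the probability density $u=u_0+(1-m)\one_B/\Pi(B)$ satisfies $\mathcal J(u)\le\mathcal J(u_0)+n\sup_B\Delta_n$. Shrinking $B$ shows that the infimum is $\mathcal J(u_0)$, so it is not attained.
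\end{proof}

\end{document}
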